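# LEXICOGRAPHIC MINIMIZATION IN THE TRANSPORTATION PROBLEM BY ROUNDING POTENTIALS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $a_1,\dots,a_m$ and $b_1,\dots,b_n$ be positive real numbers with equal sums, and put $\Phi=\{1,\dots,m\}\times\{1,\dots,n\}$. A real matrix $X=(x_{ij})$ is *feasible* if

$$\sum_{j=1}^n x_{ij}=a_i,\qquad \sum_{i=1}^m x_{ij}=b_j,\qquad x_{ij}\ge 0\qquad\text{for all } i,j. \tag{1.1}$$

Three problems on the set of feasible matrices are considered. The first is determined by a cost matrix $C=(c_{ij})$.

PROBLEM C. Find a feasible $X$ with the least cost $C\cdot X=\sum_{(i,j)\in\Phi}c_{ij}x_{ij}$.

The second is determined by a non-negative matrix of times $(t_{ij})$.

PROBLEM T. Find a feasible $X$ with the least time $t(X)=\max\{t_{ij}\mid x_{ij}>0\}$.

The third is determined by a partition of $\Phi$ into non-empty sets $\Phi_0,\dots,\Phi_K$. Put

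$$y_k(X)=\sum_{(i,j)\in\Phi_k}x_{ij},\qquad y(X)=\bigl(y_0(X),\dots,y_K(X)\bigr).$$

PROBLEM L. Find a feasible $X$ for which $y(X)$ is least in the lexicographic order $\prec$.

Grabowski [5, Theorem 1] proved that Problems L and C have the same optimal solutions when $C$ is the matrix (3.1) below, whose entries depend only on the partition. We give a short proof of this theorem for the same matrix, for arbitrary real $a_i,b_j$ as above, and for all feasible solutions, basic or not.

Section 2 recalls complementary slackness, the only result of linear programming that the proof takes from the literature. In Section 3 we show that costs whose fractional parts add up to less than 1 can be rounded down without spoiling an optimal solution, and we read off the theorem. Section 4 treats Problem T. An example and some complements occupy Sections 5 and 6.

Let us compare the proof with earlier work. The early history of Problem T, beginning with Barsov in 1959, is told in [5]; see also [3] and [6]. The proof in [5] first compares the two objectives on cycles. It then runs the transportation algorithm, once for Problem C and once for an auxiliary problem, and finally passes from basic solutions to their convex combinations. Weights for general lexicographic programs were studied by Sherali [10]. Kozen [7] reduces a flow problem with priorities on the edges to a weighted one and shows that exponential weights are needed there.

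The shortest earlier route known to us is that of Sugishita and Carvalho [11, Lemmas 6–9], who treat arbitrary linear programs with other weights. They write the difference of two feasible solutions as a positive combination of small integral feasible directions, and compare the signs of the two objectives on each direction. For (1.1) these directions can be taken to be cycles, and with the sign comparison of [5, Proposition 1] this also gives Grabowski's theorem. The proof below needs neither the decomposition nor the sign comparison. It uses no cycles, bases, pivots or integrality theorem. In their place, one optimality certificate is shifted and rounded.

The ingredients have precedents. Rounding all variables at a common threshold is a standard device; see Bertsimas, Teo and Vohra [2]. Prices are rounded after a suitably chosen common shift in the assignment algorithm of Ramshaw and Tarjan [8]. Our Lemma 1 is a relative of the principle, due to Bertsekas and familiar from cost scaling, that a nearly optimal flow for integral costs is optimal; see [1] and [4]. The identity (3.2) and the truncated costs in the proof of Theorem 1 occur in [5, Lemmas 1 and 4], and both are derived afresh here. Our contribution is the observation that rounding the potentials is enough to prove the theorem.

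**2. Notation and potentials of Problem C.** We write $\lfloor z\rfloor$ for the integer part of a real number $z$ and $\{z\}=z-\lfloor z\rfloor$ for its fractional part. The matrix $\lfloor C\rfloor$ has entries $\lfloor c_{ij}\rfloor$. A feasible $X$ is *optimal for* $C$ if it solves Problem C with that cost matrix. Such an $X$ exists, because the feasible set is compact and contains the matrix with entries $a_ib_j/(a_1+\dots+a_m)$.

The complementary slackness theorem of linear programming [9, Sections 7.4 and 7.9], written out for (1.1), reads as follows. *For any real matrix $C$, a feasible $X$ is optimal for $C$ if and only if there are real numbers $u_1,\dots,u_m,v_1,\dots,v_n$ such that*

$$u_i\le v_j+c_{ij}\quad\text{for all }(i,j)\in\Phi,\quad\text{with equality whenever }x_{ij}>0. \tag{2.1}$$

These numbers are called *potentials*. Adding one constant to all of them preserves (2.1).

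**3. Equivalence of Problems L and C.**

LEMMA 1. *Let $C$ be a real matrix with $\sum_{(i,j)\in\Phi}\{c_{ij}\}<1$. If $X$ is optimal for $C$, then $X$ is optimal for $\lfloor C\rfloor$.*

Proof. Take potentials satisfying (2.1). For a fixed cell $(i,j)$, the numbers $\theta\in[0,1)$ with

$$\{v_j+\theta\}\ge 1-\{c_{ij}\}$$

form a translate modulo 1 of an interval of length $\{c_{ij}\}$. These lengths add up to less than 1, so some $\theta$ lies in none of these sets. Add this $\theta$ to all the potentials. Now $\{v_j\}+\{c_{ij}\}<1$ for every cell, and (2.1) gives

$$\lfloor u_i\rfloor\le\lfloor v_j+c_{ij}\rfloor=\lfloor v_j\rfloor+\lfloor c_{ij}\rfloor,$$

with equality whenever $x_{ij}>0$. This is (2.1) for the matrix $\lfloor C\rfloor$. ∎

Let $h_k$ be the number of cells in $\Phi_k$. Grabowski's cost matrix is given by $c_{ij}=w_k$ for $(i,j)\in\Phi_k$, where

$$w_K=0,\qquad w_{K-1}=1,\qquad w_{k-1}=(h_k+1)w_k\quad(1\le k\le K-1). \tag{3.1}$$

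(If $K=0$, then $C=0$.) For $p<K$, the positive integer $w_p$ divides $w_0,\dots,w_p$, and

$$\sum_{k=p+1}^{K}h_kw_k=\sum_{k=p+1}^{K-1}(w_{k-1}-w_k)=w_p-1. \tag{3.2}$$

THEOREM 1 (Grabowski). *For the cost matrix given by (3.1), Problems L and C have the same optimal solutions.*

Proof. Let $X$ be optimal for $C$, and suppose that $y(X')\prec y(X)$ for a feasible $X'$. Let $p$ be the first index at which the two vectors differ. Both have coordinate sum $a_1+\dots+a_m$, so $p<K$.

The entries of $C/w_p$ on $\Phi_0,\dots,\Phi_p$ are integers. The remaining entries are non-negative and, by (3.2), add up to less than 1. Lemma 1 therefore shows that $X$ is optimal for $D=\lfloor C/w_p\rfloor$. But

$$D\cdot X'-D\cdot X=\sum_{k=0}^{p}\frac{w_k}{w_p}\bigl(y_k(X')-y_k(X)\bigr)=y_p(X')-y_p(X)<0,$$

a contradiction. Thus $X$ solves Problem L.

Conversely, fix an $X$ optimal for $C$. We have just seen that it solves Problem L, so every solution $X'$ of Problem L has $y(X')=y(X)$. Hence $C\cdot X'=\sum_k w_ky_k(X')=C\cdot X$, and $X'$ is optimal for $C$. ∎

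**4. Application to Problem T.** Let $\tau_0>\tau_1>\dots>\tau_K$ be the distinct values of the $t_{ij}$, and take

$$\Phi_k=\{(i,j)\mid t_{ij}=\tau_k\}. \tag{4.1}$$

The next statement is [5, Theorems 3 and 4], and the deduction is the same as there.

THEOREM 2. *For the partition (4.1) and the costs (3.1), every optimal solution of Problem L, or equivalently of Problem C, is optimal for Problem T.*

Proof. For a feasible $X$ we have $t(X)=\tau_r$, where $r$ is the first index with $y_r(X)>0$. If $X'$ is feasible and $t(X')<t(X)$, then $y_0(X')=\dots=y_r(X')=0$. Therefore

$$t(X')<t(X)\quad\text{implies}\quad y(X')\prec y(X). \tag{4.2}$$

So a solution of Problem L minimizes $t$, and Theorem 1 finishes the proof. ∎

**5. Numerical example.** The following example shows why the shift in Lemma 1 is needed. Take $a=(3,1)$ and $b=(2,2)$, and let $\Phi_0,\dots,\Phi_3$ consist of the single cells $(1,1),(1,2),(2,1),(2,2)$, in this order. For $p=0$ we have

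$$C=\begin{pmatrix}4&2\\1&0\end{pmatrix},\qquad \frac{C}{w_0}=\begin{pmatrix}1&1/2\\1/4&0\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

The feasible matrix

$$X=\begin{pmatrix}1&2\\1&0\end{pmatrix}$$

is optimal for $C/w_0$, with potentials $u=(1,1/4)$ and $v=(0,1/2)$. Rounding these down directly violates (2.1) for $D$ at the cell $(1,2)$.

That cell excludes the shifts in $[0,1/2)$, the cell $(2,1)$ excludes those in $[3/4,1)$, and the other two cells exclude nothing. Shifting by $1/2$ and rounding gives $u=(1,0)$ and $v=(0,1)$. These satisfy (2.1) for $D$, so $X$ minimizes $y_0=x_{11}$.

**6. Concluding remarks.**

Remark 1. Complementary slackness holds for every linear program, whereas Theorem 1 does not. On the polytope

$$x_0+x_1+x_2=3,\qquad 3x_0+x_1=3,\qquad x_0,x_1,x_2\ge0,$$

with one variable in each class, (3.1) gives the weights $2,1,0$. The lexicographic minimum $(0,3,0)$ costs 3, while $(1,0,2)$ costs 2. The special form of (1.1) is used in Lemma 1: each condition in (2.1) compares just two potentials, so a common shift is possible.

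Remark 2. In the proof of Lemma 1, the sets of shifts excluded by the cells of one column are nested. The hypothesis can therefore be weakened to $\sum_j\max_i\{c_{ij}\}<1$.

It follows that Theorems 1 and 2 remain true if each $h_k$ in (3.1) is replaced by the number $n_k$ of columns that meet $\Phi_k$. Indeed, (3.2) then holds with $n_k$ in place of $h_k$. The entries of $C/w_p$ on $\Phi_{p+1},\dots,\Phi_K$ are thus less than 1, and

$$\sum_j\max_i\{c_{ij}/w_p\}\le\sum_{k>p}n_kw_k/w_p<1.$$

By transposition, rows can be used throughout instead of columns.

Remark 3. Suppose that we require $x_{ij}=0$ outside a given set $S\subset\Phi$ and that a feasible solution remains. Then (2.1) is imposed only on $S$, and the proofs of Lemma 1 and Theorem 1 are unchanged.

This also gives the monotonicity statements [5, Theorems 2 and 5]. Consider a step of the transportation algorithm for the costs (3.1), leading from $X$ to $X'$. Let $S$ consist of the old basis and the entering cell. The feasible solutions vanishing outside $S$ form the segment from $X$ to $X'$, possibly a single point, and $X'$ has the least cost on it. Hence $y(X')\preceq y(X)$. For the partition (4.1), it follows from (4.2) that $t(X')\le t(X)$.

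## Summary

Grabowski showed that, in a balanced transportation problem, lexicographic minimization of the amounts shipped through the classes of a partition of the cells is equivalent to minimization of one explicit linear cost. A short proof is given, with the original costs, starting from complementary slackness. After a common shift, the optimal potentials can be rounded down so as to certify optimality for each truncation of the costs. The reduction of the time transportation problem to the classical one follows.
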